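# Stochastic Büchi Games on Recurrent Arenas and Parity Games with a Finite Attractor, without Finite Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study turn-based stochastic games on countable arenas where both players may have infinitely many moves. For generalized Büchi objectives we give a fixpoint characterization of the almost-sure winning set, together with finite-memory winning strategies. We assume only that the arena is *recurrent*: whatever the players do, almost every run visits some configuration infinitely often. Bertrand and Schnoebelen required a finite attractor and finite choice for the opponent. For arenas with a finite attractor, we also characterize the almost-sure winning sets of all parity objectives, with no bound on the players' memory, and we determine the ω-regular objectives for which finite memory always suffices.

## 1 Introduction

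In a stochastic game, Alice and Bob select moves whose effects are random. The basic qualitative problem is to find the configurations from which Alice can meet her objective with probability one, and to describe how she does so. On finite arenas, fixpoint formulas and finite-memory strategies answer this for every ω-regular objective. On infinite arenas both can fail, even for reachability.

Bertrand and Schnoebelen [3] recovered both for generalized Büchi objectives under two hypotheses. The arena must have a *finite attractor*, that is, a finite set to which the play almost surely keeps returning. Bob must also have *finite choice* in each configuration. The second hypothesis looks hard to remove: on general arenas where Bob has infinitely many moves, almost-sure reachability may need infinite memory [10].

**Our contributions.** We remove the second hypothesis and weaken the first. Under the first, we then pass to all ω-regular objectives.

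1. On every recurrent arena, the almost-sure winning set for a conjunction of $r$ Büchi objectives is given by a fixpoint formula, and Alice wins with $r$ memory modes (Theorem 3.1). When Bob has finite choice, the formula reduces to that of [3]. The bound $r$ is optimal even for randomized strategies, and we answer a question of [3] on randomization (Proposition 3.8).
2. On every arena with a finite attractor $F$, one nested fixpoint over the finite lattice $2^F$ determines the almost-sure winning set of any parity objective (Theorem 4.2). Changing one constant gives the elements of $F$ that have value one. Neither branching nor memory is restricted.
3. On arenas with a finite attractor, finite memory suffices for almost-sure winning of an ω-regular objective exactly when it has a deterministic Büchi automaton. If Alice has finite choice, the condition becomes that it has a deterministic parity automaton with priorities $0,1,2$ (Theorem 5.1).

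Like the main theorem of [3], these results concern arbitrary countable arenas and make no claim of computability.

**Related work.** Abdulla, Clemente, Mayr and Sandberg [1] solve parity games with a finite attractor when *both* players are restricted to finite memory. That restriction changes the winning sets. Stan et al. [16] treat concurrent games on lossy channel systems. Without an attractor, memoryless strategies suffice for almost-sure Büchi objectives on finitely branching arenas [12]. The upper bounds of [11] also require finite choice for Bob.

We use several earlier ideas. Real-valued fixpoints for games are studied in [7]. Strict one-step inequalities go back to Everett's finite recursive games [8]. Treating countably many states one at a time, with small multiplicative losses, is Ornstein's method [15]; see also [11].

The shape of our parity formula, and the use of errors that shrink as counters grow, come from concurrent games with finitely many states and moves [5, 6]. Bordais, Bouyer and Le Roux [4] reduce positional optimality in such games to one-state games. Our weights of alternating sign recall the reduction of parity to mean payoff [9], and signatures are due to Streett and Emerson [17].

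**Outline of the paper.** Section 2 fixes the model. Sections 3 and 4 treat generalized Büchi and parity objectives. Section 5 classifies the objectives that need only finite memory.

## 2 Stochastic games on recurrent arenas

**Definition 2.1.** An *arena* $\mathcal G$ has a countable set $\mathit{Conf}=\mathit{Conf}_A\sqcup\mathit{Conf}_B$ of configurations, owned by Alice and Bob respectively. Each configuration $c$ has a nonempty set of enabled moves, and each such move $m$ has a distribution $\mathbf P(c,m)$ on $\mathit{Conf}$. A player has *finite choice* if only finitely many moves are enabled in each of that player's configurations.

We write $\mathbb E_{c,m}[z]$ for $\sum_{c'}\mathbf P(c,m)(c')\,z(c')$.

**Runs and strategies.** A run is a sequence $c_0c_1\cdots$ of configurations. A strategy assigns an enabled move to each finite run that ends in a configuration of its player. As in [3], strategies are pure, except in Proposition 3.8. Strategies $\sigma$ for Alice and $\tau$ for Bob give each event $\varphi$ a probability $\mathbb P_{\sigma,\tau}(c\models\varphi)$ from $c$.

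A strategy *with $n$ modes* keeps one of $n$ values. It updates this value on reading each configuration, and chooses its move from the value and the current configuration. It is *memoryless* if $n=1$.

**Game objectives.** We use $\Box,\Diamond,\bigcirc$ for "always", "eventually" and "next", and put
$$\langle\!\langle A\rangle\!\rangle^{=1}\varphi=\{c\mid\exists\sigma\,\forall\tau:\mathbb P_{\sigma,\tau}(c\models\varphi)=1\}.$$
The *value* of $c$ is $\sup_\sigma\inf_\tau\mathbb P_{\sigma,\tau}(c\models\varphi)$. The set of configurations of value one is $\langle\!\langle A\rangle\!\rangle^{\lim}\varphi$.

**Recurrence and finite attractors.** Let $\mathit{Tr}$ be the set of *transient* runs, those in which every configuration occurs finitely often. The arena is *recurrent* if $\mathbb P_{\sigma,\tau}(c\models\mathit{Tr})=0$ for all $c,\sigma,\tau$. A finite set $F$ is a *finite attractor* if $\mathbb P_{\sigma,\tau}(c\models\Box\Diamond F)=1$ for all $c,\sigma,\tau$.

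A finite attractor implies recurrence, but not conversely. For example, let Bob move from $f$ to any of $s_1,s_2,\dots$, and let him either stay at $s_n$ or return to $f$.

**Invariant sets.** A move $m$ at $c$ is *$X$-safe* if $\mathbf P(c,m)$ is supported in $X$. The set $X$ is *invariant* if Alice has an $X$-safe move at each of her configurations in $X$, and all of Bob's moves in $X$ are $X$-safe. Keeping only $X$ and these moves gives an arena $\mathcal G|X$.

**Fact 2.2.** *If $\varphi$ is prefix-independent, then $X=\langle\!\langle A\rangle\!\rangle^{=1}\varphi$ is invariant, and almost-surely winning strategies stay in $X$. Hence Alice wins almost surely from everywhere in $\mathcal G|X$.*

Indeed, a winning strategy must remain winning after every finite run that Bob can produce against it with positive probability.

## 3 Solving generalized Büchi games

### 3.1 A characterization of winning sets

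We write $\mu$ and $\nu$ for least and greatest fixpoints of monotonic maps on complete lattices. Recall that $T(y)\le y$ implies $\mu z.T(z)\le y$, and dually for $\nu$.

For $X\subseteq\mathit{Conf}$ and $z\in[0,1]^{\mathit{Conf}}$, let $e_X(c,m,z)$ be $\mathbb E_{c,m}[z]$ if $c\in X$ and $m$ is $X$-safe, and $0$ otherwise. Define
$$\mathrm{pre}_X(z)(c)=\begin{cases}\sup_m e_X(c,m,z)&\text{if }c\in\mathit{Conf}_A,\\ \inf_m e_X(c,m,z)&\text{if }c\in\mathit{Conf}_B.\end{cases}$$
This is monotonic in $X$ and in $z$. For $R\subseteq\mathit{Conf}$ put
$$T_{X,R}(z)=\mathrm{pre}_X(\max(\mathbf 1_R,z)),\qquad h_{X,R}=\mu z.\,T_{X,R}(z).$$
Given $R_1,\dots,R_r$ with $r\ge1$, let
$$H_i(X)=\{c\mid h_{X,R_i}(c)>0\},\qquad W=\nu X.\bigcap_{i=1}^rH_i(X).$$
Note that $H_i(X)\subseteq X$.

**Theorem 3.1 (Generalized Büchi objectives).** *Let $\varphi=\bigwedge_{i=1}^r\Box\Diamond R_i$. In every arena:*

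1. *Alice has a strategy $\sigma_W$ with $r$ modes such that $\mathbb P_{\sigma_W,\tau}(c\models\varphi\vee\mathit{Tr})=1$ for all $c\in W$ and all $\tau$.*
2. *$\langle\!\langle A\rangle\!\rangle^{=1}\varphi\subseteq W$.*

*Thus, if the arena is recurrent, $\langle\!\langle A\rangle\!\rangle^{=1}\varphi=W$ and $\sigma_W$ wins almost surely from all of $W$. For $r=1$ it is memoryless.*

To compare this with [3], suppose that Bob has finite choice. Let $\mathit{Pre}^\otimes_A(X,Y)$ be the set from which Alice can ensure that the next configuration is surely in $X$, and in $Y$ with positive probability. The support of $\mathrm{pre}_X(z)$ is then $X\cap\mathit{Pre}^\otimes_A(X,\operatorname{supp}z)$. Supports commute with suprema, so induction on approximants gives
$$H_i(X)=\mu Z.\,X\cap\mathit{Pre}^\otimes_A(X,R_i\cup Z).$$
This is the operator used in [3].

**Remark (On the use of real numbers).** Without finite choice, no formula that sees only supports can be correct. Let Bob's move $m_k$ at $c$ lead to the goal with probability $\alpha_k$ and to $c$ otherwise, and let the goal lead back to $c$. Alice wins if $\alpha_k=1/2$ for all $k$. She loses if $\alpha_k=2^{-k}$, since Bob can play $m_1,m_2,\dots$ in turn.

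**Remark (On recurrence).** Some hypothesis on the arena is needed. For a random walk on $\mathbb N$ that drifts away from the goal $0$, the set $W$ is too large [3]. There are also arenas where Alice reaches a goal almost surely from everywhere, but cannot do so with finite memory [10, Theorem 2].

### 3.2 Correctness of $W$

Moves that nearly preserve $h_{X,R}$ need not make any progress towards $R$. The main step is to lower this function slightly, so that Alice can make it *strictly* increase in expectation at every configuration. No continuity of the operator is required, which is why finite choice can be dropped.

**Lemma 3.2 (Strict post-fixpoints).** *Let $D$ be countable. Let $T:[0,1]^D\to[0,1]^D$ be monotonic and satisfy*
$$T(\lambda z)\ge\lambda T(z)\qquad\text{for all }z\text{ and all }\lambda\in[0,1].\tag{1}$$
*Let $h=\mu z.T(z)$ and $0<\theta<1$. There is $g$ with $\theta h\le g\le h$ such that $T(g)(c)>g(c)$ whenever $h(c)>0$.*

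*Proof.* Enumerate the support of $h$ as $c_1,c_2,\dots$, a finite or infinite list. Start with $T_0=T$ and $h_0=h$. At stage $n$, take a number $\theta_n\in(0,1)$, to be specified below. Obtain $T_n$ from $T_{n-1}$ by replacing its coordinate $c_n$ with the constant
$$a_n=\theta_nh_{n-1}(c_n).$$
The map $T_n$ is monotonic and satisfies (1). Let $h_n$ be its least fixpoint. We claim that, whatever $\theta_n$ is,
$$\theta_nh_{n-1}\le h_n\le h_{n-1}\qquad\text{and}\qquad T(h_n)(c_n)>a_n.\tag{2}$$

The upper bound holds because $T_n(h_{n-1})\le h_{n-1}$.

For the lower bound, let $y=\min(h_{n-1},h_n/\theta_n)$. Monotonicity gives $T_{n-1}(y)\le h_{n-1}$. At $c_n$ we have $y(c_n)=h_{n-1}(c_n)$. At every other $c$,
$$\theta_nT_{n-1}(y)(c)\le T_{n-1}(\theta_ny)(c)\le T_{n-1}(h_n)(c)=h_n(c).$$
Hence $T_{n-1}(y)\le y$, and so $h_{n-1}\le y\le h_n/\theta_n$.

The lower bounds at earlier stages give $h_{n-1}(c_n)>0$, so $a_n<h_{n-1}(c_n)$. If $T(h_n)(c_n)\le a_n$, then $T_{n-1}(h_n)\le h_n$. This implies $h_{n-1}\le h_n$, which fails at $c_n$. The claim follows.

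We now specify the $\theta_n$. Put $\lambda_0=\theta$. After stage $n$, use (2) to choose $\lambda_n\in(0,1)$ with $\lambda_nT(h_n)(c_n)>a_n$. At stage $k$, take
$$\theta_k=\max_{0\le n<k}\lambda_n^{\,2^{n-k}}<1.$$
Then $\prod_{k>n}\theta_k\ge\lambda_n$ for every $n$.

Let $g=\inf_nh_n$. By (2), $g\ge\lambda_nh_n$ for every $n$, and in particular $g\ge\theta h$. Also $g(c_n)=a_n$. Therefore
$$T(g)(c_n)\ge\lambda_nT(h_n)(c_n)>a_n=g(c_n).\qquad\square$$

**Lemma 3.3.** *Let $h=h_{X,R}$ and $0<\theta<1$. Let $N$ be the first time $t\ge1$ at which $c_t\in R$ or $h(c_t)=0$. Alice has a memoryless strategy such that, from every $c$ with $h(c)>0$ and against every $\tau$:*

1. *All moves before time $N$ are $X$-safe.*
2. *Almost surely, $N<\infty$ or the run is transient.*
3. *If the arena is recurrent, then $c_N\in R$ with probability at least $\theta h(c)$.*

*Proof.* The map $T=T_{X,R}$ satisfies (1), since $\mathrm{pre}_X(\lambda z)=\lambda\,\mathrm{pre}_X(z)$ and $\max(\mathbf 1_R,\lambda z)\ge\lambda\max(\mathbf 1_R,z)$. Take $g$ from Lemma 3.2 and put $z=\max(\mathbf 1_R,g)$.

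When $h(c)>0$, let $\delta(c)=(T(g)(c)-g(c))/2>0$. If Alice owns $c$, she picks a move with
$$e_X(c,m,z)\ge g(c)+\delta(c).$$
If Bob owns $c$, every move satisfies this inequality. Its right side is positive, so these moves are $X$-safe.

Put $M_0=g(c_0)$, and $M_t=z(c_{\min(t,N)})$ for $t\ge1$. For $t<N$ we have $M_t=g(c_t)$, so
$$\mathbb E[M_{t+1}-M_t\mid c_0\cdots c_t]\ge\delta(c_t).$$
From time $N$ on, $M_t$ is constant. As $0\le M_t\le1$, summation gives $\mathbb E\bigl[\sum_{t<N}\delta(c_t)\bigr]\le1$. Thus, almost surely, every configuration occurs finitely often before time $N$.

In a recurrent arena, $N$ is therefore almost surely finite. Since $g$ vanishes where $h$ does, bounded convergence gives $\mathbb P(c_N\in R)=\mathbb E[M_N]\ge g(c)\ge\theta h(c)$. $\square$

**Proposition 3.4 (Correctness of $W$).** *Item 1 of Theorem 3.1 holds.*

*Proof.* We have $H_i(W)=W$ for each $i$. Let $\sigma_i$ be given by Lemma 3.3 for $X=W$, $R=R_i$ and $\theta=1/2$. It keeps the run in $W$, so $N$ is the first positive time in $R_i$.

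In mode $i$, the strategy $\sigma_W$ follows $\sigma_i$ until the next visit to $R_i$, and then passes cyclically to the next mode. A run with infinitely many such phases satisfies $\varphi$. For each of the countably many finite runs after which a phase begins, the probability that this phase never ends and the run is not transient is zero. $\square$

### 3.3 Completeness of $W$

**Lemma 3.5.** *Suppose that $\sigma$ keeps the run from $c$ in $X$ against every $\tau$. Then $\inf_\tau\mathbb P_{\sigma,\tau}(c\models\bigcirc\Diamond R)\le h_{X,R}(c)$.*

*Proof.* Write $h=h_{X,R}$ and $z=\max(\mathbf 1_R,h)$, and let $\varepsilon>0$. Along runs that follow $\sigma$, Alice's moves and all moves available to Bob are $X$-safe. Since $h=\mathrm{pre}_X(z)$, her move at time $t$ satisfies $\mathbb E_{c_t,m}[z]\le h(c_t)$. Bob can choose his so that $\mathbb E_{c_t,m}[z]\le h(c_t)+\varepsilon2^{-t-1}$.

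Let $N$ be the first positive time in $R$. For $t\ge1$, summation gives
$$\mathbb P(N\le t)\le\mathbb E[z(c_{\min(t,N)})]\le h(c)+\varepsilon.\qquad\square$$

**Proposition 3.6 (Completeness of $W$).** $\langle\!\langle A\rangle\!\rangle^{=1}\varphi\subseteq W$.

*Proof.* Let $X=\langle\!\langle A\rangle\!\rangle^{=1}\varphi$. By Fact 2.2 and Lemma 3.5, each $h_{X,R_i}$ equals $1$ on $X$. Hence $X\subseteq\bigcap_iH_i(X)$, and so $X\subseteq W$. $\square$

This proves Theorem 3.1. Lemmas 3.3 and 3.5 with $X=\mathit{Conf}$ also give a two-player version of Ornstein's theorem [15].

**Corollary 3.7.** *In a recurrent arena, for every $R$ and $\theta<1$, Alice has one memoryless strategy that guarantees, from every configuration, at least $\theta$ times its value for $\Diamond R$.*

Without recurrence this fails even under finite branching [10, Theorem 7].

### 3.4 Randomized strategies

Bertrand and Schnoebelen ask whether Alice can dispense with memory by choosing uniformly, at each step, among strategies for the individual goals. For the $\sigma_i$ constructed above, the answer depends on Bob's branching.

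**Proposition 3.8.**

1. *If the arena is recurrent and Bob has finite choice, the uniform mixture of $\sigma_1,\dots,\sigma_r$ wins almost surely from $W$.*
2. *For each $r\ge2$, there is an arena with a finite attractor and $r$ goals where Alice wins almost surely but needs $r$ modes, even if her moves and updates may be randomized.*

*Proof.* 1. Fix $i$ and restrict Alice to the moves of $\sigma_i$. By finite choice and monotone convergence, $T_{W,R_i}$ now preserves suprema of increasing sequences. Its least fixpoint is therefore $\sup_nT_{W,R_i}^n(0)$. It equals $1$ on $W$ by Lemmas 3.3 and 3.5.

So each $c\in W$ has $n$ and $\gamma>0$ such that $\sigma_i$ reaches $R_i$ within $n$ steps with probability at least $\gamma$, whatever Bob does. After any visit to $c$, the mixture does so with probability at least $r^{-n}\gamma$. Almost surely some $c\in W$ is visited infinitely often, and hence so is $R_i$.

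2. All moves are deterministic. From $f$, Bob moves to any $a_n$ with $n\ge0$. At $a_n$, Alice chooses $j\in\{1,\dots,r\}$ and moves to $b_{n,j}$. There Bob either exits to $e_j$ or, if $n>0$, continues to $a_{n-1}$. Each $e_j$ leads to $f$, so $\{f\}$ is an attractor. Let $R_j=\{e_j\}$. Alice forces $e_j$ by repeatedly choosing $j$, so she wins.

Suppose she has fewer than $r$ modes. Let $q_j(n)$ be the greatest probability, over her modes, of choosing $j$ at $a_n$. Each mode gives probability above $1/2$ to at most one $j$. So for each $n$, some $j$ has $q_j(n)\le1/2$. Fix a $j$ for which this happens infinitely often.

On his $t$-th visit to $f$, Bob picks $n$ with $\prod_{k\le n}q_j(k)\le2^{-t}$. He continues as long as Alice chooses $j$ and exits otherwise. He then reaches $e_j$ before the next visit to $f$ with probability at most $2^{-t}$. By the Borel–Cantelli lemma, Alice loses almost surely. $\square$

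## 4 Solving parity games

Fix an arena with a finite attractor $F$ and priorities $p:\mathit{Conf}\to\{0,\dots,d\}$, where $d\ge2$ is even. The objective $\mathit{Par}$ holds when the greatest priority seen infinitely often is even. We say that Alice *likes* even numbers and *dislikes* odd ones, and conversely for Bob. Every ω-regular objective reduces to this case by a product with a deterministic parity automaton, and the product still has a finite attractor.

### 4.1 Rounds and weights

A *round* starts at some $f\in F$ and ends at the next visit to $F$, say at $f'$. Its *outcome* is $(k,f')$, where its *priority* $k$ is the greatest priority seen after the start, including that of $f'$. Rounds end almost surely, and the set $O=\{0,\dots,d\}\times F$ of outcomes is finite. For $u:O\to\mathbb R\cup\{-\infty\}$, put
$$\mathrm{val}_f(u)=\sup_\sigma\inf_\tau\ \mathbb E_{\sigma,\tau}[u(\text{outcome of one round from }f)].$$

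**Lemma 4.1.** *Let $u$ be real-valued. For each $\varepsilon>0$, Bob has a strategy that holds the expected payoff of a round from $f$ to at most $\mathrm{val}_f(u)+\varepsilon$.*

*If Alice has finite choice, she has one strategy that guarantees $\mathrm{val}_f(u)$ from every $f$. It depends only on the current configuration and the greatest priority seen so far in the round, taken to be $0$ at the start.*

*Proof.* Consider functions $v:\mathit{Conf}\times\{0,\dots,d\}\to[\min u,\max u]$. From $(c,k)$, give a successor $c'$ the payoff $u(k',c')$ if $c'\in F$ and $v(c',k')$ otherwise, where $k'=\max(k,p(c'))$. Take the supremum or infimum of the expected payoff over the moves at $c$, according to its owner. This defines a monotonic operator. Let $v$ be a fixpoint.

Suppose a player chooses, at each step $t$, a move within $\varepsilon2^{-t-1}$ of this optimum. Since the round ends almost surely, summation and bounded convergence show that the player guarantees $v(f,0)$ up to $\varepsilon$. This holds for both players, so $\mathrm{val}_f(u)=v(f,0)$. With finite choice, Alice attains each optimum exactly. $\square$

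Fix $\kappa\in\{1,\infty\}$. A *weight vector* consists of reals $0<w_0\le\dots\le w_d\le1$, together with $w_{d+1}=\kappa$. For a labelling $\ell:O\to\{0,\dots,d+1\}$, let
$$u_{\ell,w}(o)=(-1)^{\ell(o)}w_{\ell(o)}.$$
In the *weight game* at $(f,\ell)$, the numbers $w_d,\dots,w_0$ are chosen in that order, each $w_j$ by the player who dislikes $j$. Alice wins a play if $\mathrm{val}_f(u_{\ell,w})\ge0$. So she has a winning strategy if
$$\forall w_d\,\exists w_{d-1}\cdots\exists w_1\,\forall w_0:\quad\mathrm{val}_f(u_{\ell,w})\ge0,\tag{3}$$
and Bob has one otherwise. Condition (3) involves only a single round.

### 4.2 A characterization of winning sets

For a tuple $Y=(Y_0,\dots,Y_d)$ of subsets of $F$, define
$$\ell_Y(k,f')=\max\bigl(\{k\}\cup\{j+1\mid j\text{ odd},\,f'\in Y_j\}\cup\{j+1\mid j\text{ even},\,f'\notin Y_j\}\bigr).\tag{4}$$
Let $\mathit{Pre}^\kappa(Y)$ be the set of $f\in F$ that satisfy (3) for $\ell=\ell_Y$.

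Enlarging some $Y_j$ adds even numbers to the set in (4) or removes odd ones. As the weights are ordered, this can only increase $u_{\ell_Y,w}$. Thus $\mathit{Pre}^\kappa$ is monotonic, and we may define
$$L^\kappa=\nu Y_d.\,\mu Y_{d-1}\cdots\mu Y_1.\,\nu Y_0.\ \mathit{Pre}^\kappa(Y_0,\dots,Y_d).$$

**Theorem 4.2 (Parity objectives).** *In every arena with a finite attractor $F$,*
$$F\cap\langle\!\langle A\rangle\!\rangle^{=1}\mathit{Par}=L^\infty\qquad\text{and}\qquad F\cap\langle\!\langle A\rangle\!\rangle^{\lim}\mathit{Par}=L^1.$$
*The whole set $\langle\!\langle A\rangle\!\rangle^{=1}\mathit{Par}$ is the largest invariant set $X$ with $X\cap F\subseteq L^\infty$.*

The last assertion follows from the first. The winning set is such an $X$ by Fact 2.2. From any such $X$, Alice can stay in $X$ until the run meets $F$, and then win.

To prove the two equalities, we extract certificates from the fixpoint and turn them into strategies. The same construction serves both players.

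### 4.3 Certificates

A *certificate* for a player, its *holder*, consists of sets $K\subseteq V\subseteq F$ and a map $s:K\to\mathbb N^J$. Here $J$ is the set of indices in $\{0,\dots,d-1\}$ that the holder dislikes. We impose the following condition.

For $f,f'\in K$, put $\pi(f,f')=0$ if $s(f)=s(f')$. Otherwise let $j$ be the greatest index at which they differ. Put $\pi(f,f')=j+1$ if $s_j(f')<s_j(f)$, and $\pi(f,f')=j$ if not. For every $f\in K$, the holder must win the weight game at $(f,\ell_f)$, where
$$\ell_f(k,f')=\begin{cases}\max(k,\pi(f,f'))&\text{if }f'\in K,\\ d&\text{if }f'\in V\setminus K,\\ d+1&\text{if }f'\notin V.\end{cases}$$

Write $<_j$ and $\le_j$ for lexicographic comparison of the components of index at least $j$, greatest index first. We use the standard signature lemma [17], proved in the appendix.

**Lemma 4.3.** *Let $\Phi:(2^F)^{e+1}\to2^F$ be monotonic and $J\subseteq\{0,\dots,e\}$. Let $K=\eta_eZ_e\cdots\eta_0Z_0.\,\Phi(Z_0,\dots,Z_e)$, where $\eta_j$ is $\mu$ for $j\in J$ and $\nu$ otherwise. There is $s:K\to\mathbb N^J$ such that each $f\in K$ belongs to $\Phi(Z^f_0,\dots,Z^f_e)$, where*
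$$Z_j^f=\begin{cases}\{f'\in K\mid s(f')<_js(f)\}&\text{if }j\in J,\\ \{f'\in K\mid s(f')\le_js(f)\}&\text{if }j\notin J.\end{cases}$$

Let $\Lambda(V)=\mu Y_{d-1}\cdots\nu Y_0.\,\mathit{Pre}^\kappa(Y_0,\dots,Y_{d-1},V)$, so that $L^\kappa=\nu V.\Lambda(V)$.

**Lemma 4.4.** *Alice has a certificate with $K=V=L^\kappa$. For every $V\subseteq F$, Bob has a certificate with $K=V\setminus\Lambda(V)$.*

*Proof.* For Alice, apply Lemma 4.3 with $e=d-1$ to $\Lambda(V)=V$, and put $Y_j=Z^f_j$ for $j<d$.

For Bob, apply it to $F\setminus\Lambda(V)$. This set is the nested fixpoint, with $\mu$ and $\nu$ exchanged, of
$$\Phi(Z)=F\setminus\mathit{Pre}^\kappa(F\setminus Z_0,\dots,F\setminus Z_{d-1},V).$$
Put $Y_j=F\setminus Z_j^f$ for $j<d$, and then restrict $s$ to $K$.

In both cases let $Y_d=V$. The holder wins the weight game at $(f,\ell_Y)$, so it suffices to check that $\ell_Y=\ell_f$. An index $i<d$ contributes $i+1$ to (4) exactly when $i\in J$ and $f'\in Z_i^f$, or $i\notin J$ and $f'\notin Z_i^f$.

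- If $f'\notin V$, the index $d$ contributes $d+1$. Otherwise it contributes nothing.
- If $f'\in V\setminus K$, the holder is Bob, and the index $d-1$ contributes $d$.
- If $f'\in K$ and $s(f')=s(f)$, no index contributes.
- Otherwise let $j$ be the greatest index at which $s(f')$ and $s(f)$ differ. No greater index contributes. If $s_j(f')<s_j(f)$, then $j$ contributes $j+1$. If not, $j$ does not contribute, and $j-1$ contributes $j$ when $j>0$. $\square$

### 4.4 From certificates to strategies

Given weights $w$, a round from $f\in K$ with label $j$ under $\ell_f$ has *score* $w_j$ if the holder likes $j$, and $-w_j$ otherwise. We consider three situations:

- (A) The holder is Alice, $K=V$, and the arena is $\mathcal G$.
- (B) The holder is Bob, $\kappa=1$, and the arena is $\mathcal G$.
- (C) The holder is Bob, $\kappa=\infty$, and the arena is $\mathcal G|X$ for an invariant $X$ with $X\cap F=V$.

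Each has the following property.

> $(*)$ Suppose $w$ is a play of the weight game at $(f,\ell_f)$ won by the holder, and $\eta>0$. The holder can play one round from $f$ so that, against every opponent, the score lies almost surely in $[-1,1]$ and has expectation at least $-\eta$.

In (A), this follows from the definition of $\mathrm{val}_f$. If $\kappa=\infty$, the bound on the expectation forces label $d+1$ to have probability zero. In (B), it follows from Lemma 4.1. In (C), label $d+1$ cannot occur. Passing to $\mathcal G|X$ restricts only Alice, so the value of the round remains negative, and Lemma 4.1 applies in $\mathcal G|X$.

Fix winning strategies of the holder in the weight games. If the holder is Bob, let $\beta\in(0,1]$ be the least of his opening choices $w_d$ over $f\in K$. A run *exits* at the first round that ends outside $K$. Let $x$ be the probability of exiting into $V\setminus K$, and $y$ that of exiting into $F\setminus V$. Put $C=2(d+1)|F|+1$.

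**Lemma 4.5.** *In situations (A)–(C), for each $\varepsilon\in(0,1)$, the holder has a strategy with the following properties from every element of $K$ and against every opponent.*

1. *Almost every run that does not exit is won by the holder.*
2. *In (A), $y\le C\varepsilon$, and $y=0$ if $\kappa=\infty$.*
3. *In (B) and (C), $\beta x\le C\varepsilon+y$.*

*Proof.* Suppose that round $n\ge1$ starts at $f$ and no exit has occurred. Let $N_{f,j}$ count the earlier rounds from $f$ with label $j$. The holder simulates the weight game at $(f,\ell_f)$ against an imaginary opponent who always chooses
$$w_j=\min(w_{j+1},\ \varepsilon2^{-N_{f,j}}).$$
The holder then plays the round as in $(*)$, with $\eta=\varepsilon2^{-n}$.

*The total loss is finite.* Count scores up to and including the exit. For each $f$ and each liked $j\le d$, the positive scores add up to at most $2\varepsilon$. The expected sum of the first $n$ scores is at least $-\varepsilon$. Let $\mathit{Loss}$ be the sum of the absolute values of the negative scores. Monotone convergence gives
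$$\mathbb E[\mathit{Loss}]\le C\varepsilon\ \text{ for Alice},\qquad\mathbb E[\mathit{Loss}]\le C\varepsilon+y\ \text{ for Bob}.$$
The term $y$ accounts for label $d+1$, which occurs at most once. An exit costs Alice $\kappa$, and an exit into $V\setminus K$ costs Bob at least $\beta$. This proves items 2 and 3, and shows that $\mathit{Loss}$ is almost surely finite.

For item 1, it remains to consider a run with infinitely many rounds, no exit, and finite loss.

*The holder wins locally.* Suppose infinitely many rounds start at $f$, and let $j$ be the greatest label that occurs infinitely often among them. The counters $N_{f,i}$ with $i>j$ are eventually constant. Hence so are the simulated weights at $f$ of index above $j$. If the holder disliked $j$, the holder's own choice $w_j>0$ would be eventually constant too, and the loss would be infinite. So the holder likes $j$.

*The holder wins globally.* Record a round from $f$ with outcome $(k,f')$ as an edge $(f,k,f')$. The edges that occur infinitely often form a strongly connected graph. Let $k^*$ be their greatest priority, which is the greatest priority seen infinitely often in the run. Suppose that the holder dislikes $k^*$.

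Let $M$ be the set of vertices at which $s$ is minimal for $\le_{k^*}$, and consider an edge from $f\in M$ to $f'$.

- If $f'\notin M$, then $\pi(f,f')$ belongs to $J$ and is at least $k^*$. It is the label of the edge, and it is disliked.
- If $f'\in M$, then $\pi(f,f')\le k^*$, so the label is at most $k^*$.

Thus every label at least $k^*$ on an edge from $f$ is disliked. The greatest label at $f$ is liked, so all labels at $f$ are below $k^*$. It follows that every edge from $M$ stays in $M$ and has priority below $k^*$. By strong connectivity these are all the edges, which contradicts the definition of $k^*$. $\square$

### 4.5 Correctness and completeness of $L^\kappa$

**Proposition 4.6 (Correctness).** *Alice wins almost surely from $L^\infty$, and every element of $L^1$ has value one.*

*Proof.* Apply Lemma 4.5 to Alice's certificate from Lemma 4.4. Here $x=0$, so she wins with probability at least $1-y$. $\square$

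**Proposition 4.7 (Completeness).** *We have $F\cap\langle\!\langle A\rangle\!\rangle^{=1}\mathit{Par}\subseteq L^\infty$ and $F\cap\langle\!\langle A\rangle\!\rangle^{\lim}\mathit{Par}\subseteq L^1$.*

*Proof.* Let $V$ be the left side of the inclusion. It suffices to prove $V\subseteq\Lambda(V)$. Suppose that $f\in K=V\setminus\Lambda(V)$. Take Bob's certificate from Lemma 4.4, and choose $\varepsilon$ with $C\varepsilon\le\beta/2$.

If $\kappa=\infty$, use situation (C) with $X=\langle\!\langle A\rangle\!\rangle^{=1}\mathit{Par}$. Then $y=0$, so $x\le1/2$. Bob wins from $f$ in $\mathcal G|X$ with probability at least $1/2$ against every strategy of Alice. This contradicts Fact 2.2.

If $\kappa=1$, use situation (B) and fix any strategy $\sigma$ of Alice. From $\beta x\le\beta/2+y$ and $y\le1-x$ we get $1-x\ge\beta/4$. Since $F$ is finite, there is $\gamma\in(0,1)$ such that every element of $F\setminus V$ has value below $1-\gamma$. After an exit into $F\setminus V$, let Bob answer the continuation of $\sigma$ so as to win with probability at least $\gamma$. Altogether he wins with probability at least
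$$(1-x-y)+\gamma y\ \ge\ \gamma(1-x)\ \ge\ \gamma\beta/4.$$
This bound does not depend on $\sigma$, so $f$ has value below one, a contradiction. $\square$

This proves Theorem 4.2.

## 5 Objectives that need only finite memory

Let $\Omega\subseteq\Sigma^\omega$ be ω-regular, and colour the configurations by letters of $\Sigma$. We say that *finite memory suffices* for $\Omega$ on a class of arenas if, for every coloured arena in the class, Alice has a finite-memory almost-surely winning strategy from each configuration of $\langle\!\langle A\rangle\!\rangle^{=1}\Omega$. Bob's memory remains unrestricted.

**Theorem 5.1 (Classification).**

1. *Finite memory suffices for $\Omega$ on arenas with a finite attractor if and only if $\Omega$ has a deterministic Büchi automaton. The same equivalence holds for recurrent arenas.*
2. *Finite memory suffices for $\Omega$ on arenas with a finite attractor and finite choice for Alice if and only if $\Omega$ has a deterministic parity automaton with priorities in $\{0,1,2\}$.*

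*If the automaton has $n$ states, then $n$ modes suffice in case 1 and $2n$ in case 2.*

We first derive the upper bound for case 2 from Theorem 4.2.

**Proposition 5.2.** *Suppose that the arena has a finite attractor, Alice has finite choice, and all priorities are in $\{0,1,2\}$. Then a strategy with two modes wins almost surely from all of $\langle\!\langle A\rangle\!\rangle^{=1}\mathit{Par}$. Memoryless strategies do not always suffice, even with priorities in $\{0,1\}$.*

*Proof.* By Fact 2.2 we may assume that Alice wins everywhere. Theorem 4.2 and Lemma 4.4, with $d=2$, give her a certificate with $K=V=F$ and $s:F\to\mathbb N$. Let $\delta\in(0,1]$ be the least of her answers $w_1$ to $w_2=1$. Letting $w_0$ tend to zero gives
$$\mathrm{val}_f(\mathbf 1_{\ell_f=2}-\delta\,\mathbf 1_{\ell_f=1})\ge0\qquad\text{for all }f\in F.\tag{5}$$

We combine these payoffs into one that does not depend on $f$. Choose an integer $n>\max s$, and put $q=\delta/3$ and $g(f)=q^{s(f)+1}$. Define $u:O\to[0,1]$ by
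$$u(0,f')=g(f'),\qquad u(1,f')=g(f')-q^n,\qquad u(2,f')=1.$$
Fix $f$ and let $a=q^{s(f)}(1-2q)>0$.

- On label $2$, either $k=2$ or $s(f')<s(f)$. So $u\ge q^{s(f)}-q^n\ge g(f)+a$.
- On label $1$, we have $u\ge0\ge g(f)-\delta a$, because $q\le\delta(1-2q)$.
- On label $0$, we have $k=0$ and $s(f')=s(f)$, so $u=g(f)$.

Hence (5) gives $\mathrm{val}_f(u)\ge g(f)$.

In every round, Alice plays the optimal strategy for $u$ from Lemma 4.1. Once priority $2$ has occurred, the payoff is $1$ whatever she does. She therefore needs to remember only whether priority $1$ has occurred in the current round.

We have $u(k,f')\le g(f')+\mathbf 1_{k=2}-q^n\mathbf 1_{k=1}$. Start at any round, and sum the inequalities $\mathbb E[u]\ge g(f)$ up to and including the next round of priority $2$. The terms in $g$ telescope, so the expected number of rounds of priority $1$ in this stretch is at most $2q^{-n}$. Thus almost every run with finitely many $2$'s has finitely many $1$'s, and Alice wins.

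For the lower bound, let Bob move from $f$ to any $a_{n,k}$ with $n\ge2$ and $0\le k\le n$. There Alice may *return* to $f$ if $k>0$, and may *advance* to $b_{n,k+1}$ if $k<n$. From $b_{n,k}$, the run goes to a sink $\top$ with probability $1/n$ and to $a_{n,k}$ otherwise. The $b_{n,k}$ have priority $1$ and all other configurations have priority $0$. The set $\{f,\top\}$ is an attractor.

Alice wins by returning at once if Bob picked $k>0$, and by advancing to the end otherwise. Each round of priority $1$ then ends in $\top$ with probability at least $1-(1-1/n)^n\ge1/2$.

A memoryless strategy, however, has for each $n$ some $k$ such that it advances at $a_{n,k}$ and returns at $a_{n,k+1}$. Let Bob pick this $a_{n,k}$ with $n=2^t$ in round $t$. He wins with probability $\prod_{t\ge1}(1-2^{-t})>0$. $\square$

*Proof of Theorem 5.1.* A product with a finite deterministic automaton preserves recurrence, the existence of a finite attractor, and finite choice. The upper bounds therefore follow from Theorem 3.1 and Proposition 5.2.

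For the converses we use two arenas in which Bob has no choice. Examples of this kind appear in [2, 13].

In the first, $f$ has priority $0$ and $b$ has priority $1$. For $k\ge1$, Alice's move $m_k$ at $f$ leads to $b$ with probability $2^{-k}$ and to $f$ otherwise. From $b$ the run returns to $f$, so $\{f\}$ is an attractor. She wins almost surely by playing $m_1,m_2,\dots$ in turn. A finite-memory strategy uses finitely many moves, so it visits $b$ infinitely often almost surely.

In the second, the configurations $a_0,a_1,\dots$ have priority $1$, and Alice has two moves at $a_n$. *Climbing* leads to $a_{n+1}$ or $a_0$ with equal probabilities. *Stopping* leads to a configuration of priority $3$ with probability $2^{-n}$, and to one of priority $2$ otherwise. Both of these lead to $a_0$, so $\{a_0\}$ is an attractor. She wins almost surely by making her $t$-th stop at $a_t$.

Under a finite-memory strategy, each mode at $a_0$ either never stops during the round, or produces priority $3$ in it with a fixed positive probability. Almost surely, then, either priority $3$ recurs or eventually only priority $1$ occurs. She loses in both cases.

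To transfer these examples to $\Omega$, take a deterministic Muller automaton for it. A *loop* is the set of states of a reachable nonempty closed path. We use two classical facts.

- If $\Omega$ has no deterministic Büchi automaton, there are loops $C_0\subseteq C_1$ with $C_0$ accepting and $C_1$ rejecting [14].
- If $\Omega$ has no deterministic parity automaton with priorities in $\{0,1,2\}$, there are loops $C_1\subseteq C_2\subseteq C_3$ of which exactly $C_2$ is accepting [18].

Pick a state of the smallest loop and a word $v$ leading to it. Let $v_k$ label a closed path from that state whose set of states is $C_k$. Then $vv_{k_1}v_{k_2}\cdots$ belongs to $\Omega$ exactly when the greatest recurring index is even.

In the corresponding example, replace each configuration of priority $k$ by a forced path coloured $v_k$, whose last configuration has the original moves. Add an initial path coloured $v$. The new arena has a finite attractor, and finite choice in the second case. Alice wins $\Omega$ almost surely in it. A finite-memory winning strategy would give one in the original example, by composing its updates along the forced paths. $\square$

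**Remark (On lossy channel systems).** The probabilistic lossy channel systems of [3] have finite choice and a finite attractor. Theorem 4.2 therefore describes their almost-sure parity winning sets without the memory restriction of [1]. By Proposition 5.2, one bit suffices there for $\Box\Diamond R\vee\Diamond\Box S$ against an arbitrary opponent. No general algorithm follows, since almost-sure parity games on these systems are undecidable [1, 2].

## 6 Concluding remarks

For almost-sure generalized Büchi objectives, recurrence alone yields a fixpoint characterization and finite-memory strategies. With a finite attractor, every almost-sure parity game reduces to finitely many questions of the form (3) about a single round.

We leave two questions open. The first is whether finite memory suffices for almost-sure co-Büchi objectives on all recurrent arenas where Alice has finite choice. The second is which classes of infinite-state systems make (3) decidable. For any such class with a computable attractor $F$, Theorem 4.2 decides almost-sure winning from $F$.

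## References

1. P. A. Abdulla, L. Clemente, R. Mayr, S. Sandberg. Stochastic parity games on lossy channel systems. *Logical Methods in Computer Science* 10(4), 2014.
2. C. Baier, N. Bertrand, Ph. Schnoebelen. Verifying nondeterministic probabilistic channel systems against ω-regular linear-time properties. *ACM Trans. Comput. Logic* 9(1), 2007.
3. N. Bertrand, Ph. Schnoebelen. Solving stochastic Büchi games on infinite arenas with a finite attractor. *QAPL 2013*. arXiv:1207.4577.
4. B. Bordais, P. Bouyer, S. Le Roux. From local to global optimality in concurrent parity games. arXiv:2311.14373.
5. K. Chatterjee, L. de Alfaro, T. A. Henzinger. Qualitative concurrent parity games. *ACM Trans. Comput. Logic* 12(4), 2011.
6. L. de Alfaro, T. A. Henzinger. Concurrent omega-regular games. *LICS 2000*.
7. L. de Alfaro, R. Majumdar. Quantitative solution of omega-regular games. *J. Comput. Syst. Sci.* 68, 2004.
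8. H. Everett. Recursive games. In *Contributions to the Theory of Games III*, 1957.
9. M. Jurdziński. Deciding the winner in parity games is in UP ∩ co-UP. *Inf. Process. Lett.* 68, 1998.
10. S. Kiefer, R. Mayr, M. Shirmohammadi, P. Totzke. Strategy complexity of reachability in countable stochastic 2-player games. arXiv:2203.12024.
11. S. Kiefer, R. Mayr, M. Shirmohammadi, P. Totzke. Strategy complexity of Büchi and transience objectives in concurrent stochastic games. arXiv:2404.15483.
12. S. Kiefer, R. Mayr, M. Shirmohammadi, D. Wojtczak. On strong determinacy of countable stochastic games. *LICS 2017*.
13. S. Kiefer, R. Mayr, M. Shirmohammadi, D. Wojtczak. Parity objectives in countable MDPs. *LICS 2017*.
14. L. H. Landweber. Decision problems for ω-automata. *Math. Systems Theory* 3, 1969.
15. D. Ornstein. On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.* 20, 1969.
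16. D. Stan, M. Najib, A. W. Lin, P. A. Abdulla. Concurrent stochastic lossy channel games. arXiv:2311.17037.
17. R. S. Streett, E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Inf. Comput.* 81, 1989.
18. K. Wagner. On ω-regular sets. *Information and Control* 43, 1979.

## Appendix: Proof of Lemma 4.3

We use induction on $e$. For $e=-1$, the operator $\Phi$ is the constant $K$ and there is nothing to prove. For $e\ge0$, write
$$\Psi(U)=\eta_{e-1}Z_{e-1}\cdots\eta_0Z_0.\,\Phi(Z_0,\dots,Z_{e-1},U).$$

If $e\notin J$, apply the induction hypothesis to $\Psi(K)=K$. No component has index at least $e$, so $Z_e^f=K$, as required.

If $e\in J$, put $K_0=\emptyset$ and $K_{n+1}=\Psi(K_n)$. As $F$ is finite, these sets increase to $K$. The induction hypothesis gives a map $s^n$ on each $K_{n+1}$. For $f\in K_{n+1}\setminus K_n$, let $s_e(f)=n$, and take the other components from $s^n(f)$. Then $Z^f_e=K_n$.

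For $j<e$, the set defined at $f$ from $s^n$ is contained in $Z_j^f$. Indeed, each of its elements either lies in $K_n$ and has a smaller component $e$, or lies in $K_{n+1}\setminus K_n$ and is compared with $f$ through $s^n$. Monotonicity of $\Phi$ now gives $f\in\Phi(Z_0^f,\dots,Z_e^f)$. $\square$
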